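# The Leading Constant in the Uncertainty Principle of Encoding GANs

Claude

*Autonomous unpublished manuscript*

## A. Results and Related Work

A generator whose latent dimension $d$ is smaller than the data dimension $n$ must stretch in order to be accurate. Theorem 3 of Feng et al. (2021) bounds its $W_1$ error below by an unspecified multiple of $(L+1)^{-n/(n-d)}$, where $L$ is the largest gradient norm. This paper bounds the leading term of the optimal error from both sides, with explicit constants.

Put $k=n-d$, and let $\mathcal E_p(L)$ be the least $W_p$ error of an $L$-Lipschitz generator. We prove that

$$(c-o(1))\,\Lambda_p\,L^{-d/k}\ \le\ \mathcal E_p(L)\ \le\ (q+o(1))\,\Lambda_p\,L^{-d/k}.$$

Here $\Lambda_p$ is an explicit functional of the two densities, and $c,q$ depend only on $d,n,p$. The lower bound holds for arbitrary densities. The upper bound holds for positive Lipschitz densities on compact connected manifolds, and also for Gaussian latents. The constants compare as follows.

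- For $W_1$ and $W_2$, we have $q/c<1.2$ for **every** pair $d<n$.
- Both constants equal $\sqrt{k/(2\pi e)}\,(1+O(k^{-1}\log k))$ as $k\to\infty$, uniformly in $d$ and $p$.
- They **coincide** when $n=d+1\le5$ and $p\le2$. For example, Gaussian latents and uniform data on a manifold of unit volume then give $\mathcal E_1(L)\sim\frac14(4\pi)^{-d/2}L^{-d}$.

Exchanging the two spaces gives the corresponding results for encoders. When $c<q$, we do not prove that $L^{d/k}\mathcal E_p(L)$ converges.

**Low-dimensional latents** Bailey & Telgarsky (2018) used tent maps to raise the dimension of a distribution, and our construction starts from that idea. Yang et al. (2022) and Wang et al. (2025) study the required network size. Ehler et al. (2021) obtain optimal orders for approximation by curves, and Kobayashi et al. (2024) give a lower bound for surfaces under a Sobolev budget. The exponent $d/k$ comes from a standard covering argument and is not claimed as new. Our contribution is the coefficient.

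**Asymptotic constants** For approximation by finite sets, the coefficient is described by Zador (1982). The ball and lattice constants below come from that theory. The closest earlier result we know is due to Mosconi & Tilli (2005). They find the asymptotics of the average distance to a connected set of large length, with an explicit constant in the plane. Their sets are one-dimensional and may carry any distribution.

In our problem $d$ is arbitrary and the latent distribution is prescribed. The prescription is most restrictive when $n\le(p+1)d$. The optimal cost, of order $L^{-pd/k}$, is then at most of order $1/L$, which is the mass of one transition layer between two pieces of a generator. Such layers cannot be neglected. We therefore build a coarse generator with exact mass balance and then fold it locally.

**Volumes under contraction** The lower bound rests on a theorem of Bezdek & Connelly (2002). The Gaussian consequence that we use is the comparison theorem for the Wills functional of Mourtada (2023). The restriction $d\le4$ comes only from this step. The Kneser–Poulsen conjecture, which is open (see Arman et al., 2026), would extend our exact formula to $n=d+1$ for all $d$ and $p$.

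## B. Preliminaries

Let $\mathcal Z\subset\mathbb R^{D'}$ and $\mathcal X\subset\mathbb R^D$ carry the latent and data distributions $\mathbb P_{\mathcal Z}$ and $\mathbb P_{\mathcal X}$. Distances are those of the ambient spaces. Table 1 lists the notation. For $1\le p<\infty$, set

$$\mathcal E_p(L)=\inf\{W_p(\mathbb P_{G(\mathcal Z)},\mathbb P_{\mathcal X}) : G:\mathcal Z\to\mathbb R^D\text{ is }L\text{-Lipschitz}\}. \tag{1}$$

*Table 1. Notation.*

| Object | Symbol |
|---|---|
| Dimension gap | $k=n-d\ge1$ |
| Lebesgue measure; volume of the unit ball of $\mathbb R^k$ | $\lvert\mathcal S\rvert$; $\omega_k$ |
| Closed $r$-neighborhood | $\mathcal S^r$ |
| Jacobian $\sqrt{\det A^\top A}$ of a linear map or differential | $J$ |
| Law of $G(Z)$ for $Z\sim\mathbb P_{\mathcal Z}$ | $\mathbb P_{G(\mathcal Z)}$ |

**Assumption 1.** *Up to null sets, $\mathcal Z$ and $\mathcal X$ are $C^1$ submanifolds of dimensions $d<n$. The two distributions have densities $f$ and $g$ with respect to their volumes.*

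**Assumption 2** (for the upper bound). *In addition:*

- *$\mathcal X$ is a cube or a compact connected smooth submanifold, possibly with boundary, and $g$ is positive and Lipschitz;*
- *$(\mathcal Z,f)$ is of the same kind, or is $\mathbb R^d$ with the standard Gaussian density.*

**Definition 1** (Density mismatch). *Let $f^*$ and $g^*$ be the nondecreasing quantile functions of $f(Z)$ and $g(X)$, where $Z\sim\mathbb P_{\mathcal Z}$ and $X\sim\mathbb P_{\mathcal X}$. Define*

$$\Lambda_p=\left(\int_0^1\big(f^*(t)/g^*(t)\big)^{p/k}\,dt\right)^{1/p}\in(0,\infty]. \tag{2}$$

**Definition 2** (Constants). *Let $q$ be the infimum of $(\int_{\mathcal V}\|v\|^p\,dv)^{1/p}$ over the Voronoi cells $\mathcal V$ at the origin of lattices of covolume one in $\mathbb R^k$. Let $c$ be the largest applicable value among*

$$\begin{cases}
\big(\tfrac{k}{k+p}\big)^{1/p}\omega_k^{-1/k}&\text{if }d\le2,\text{ or if }d\le4\text{ and }p\le2,\\[2pt]
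\sqrt{k/(2\pi e)}&\text{if }k\ge3\text{ or }p\ge2,\\[2pt]
0.22&\text{if }k=1,\\
0.33&\text{if }k=2.
\end{cases} \tag{3}$$

Call an integer $m\ge\max(d-2,0)$ *admissible*. For such $m$ and $r>0$, write

$$\phi_r(t)=(r^2-t^2)^{m/2}\,\mathbf 1_{t<r},\qquad I_r=\int_{\mathbb R^k}\phi_r(\|v\|)\,dv. \tag{4}$$

**Remark 1.** Both bounds apply to networks. The lower bound uses the Lipschitz condition only along curves in $\mathcal Z$, so it holds with $L=\sup\|\nabla G\|$. For the upper bound, extend $G$ by Kirszbraun's theorem, mollify it, interpolate it on a fine triangulation of a large cube, and precompose with the projection onto that cube. This increases the error and the Lipschitz constant arbitrarily little. The resulting piecewise linear map is a ReLU network (Arora et al., 2018).

## C. Proofs of Theorems

The auxiliary lemmas are stated and proved in C.5–C.10. None of them depends on the theorems.

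### C.1. Proof of Theorem 1

**Theorem 1.** *Under Assumption 1,*

$$\liminf_{L\to\infty}L^{d/k}\mathcal E_p(L)\ge c\,\Lambda_p. \tag{5}$$

Since $\mathcal E_1$ is nonincreasing, this gives $\mathcal E_1(L)\ge C(L+1)^{-d/k}$ for all $L\ge 0$ and some $C>0$.

*Proof.* We bound the conditional law of the rescaled error, given the latent point and the data point.

#### C.1.1. Passing to a limit

Put $\epsilon=L^{-d/k}$. We may assume that the lower limit in (5) is finite. Along a sequence $L\to\infty$, choose $L$-Lipschitz maps $G_L$ and couplings $(Z_L,X_L)$ of $\mathbb P_{\mathcal Z}$ and $\mathbb P_{\mathcal X}$ such that the $L^p$ norm of

$$T_L=\|X_L-G_L(Z_L)\|/\epsilon$$

tends to this lower limit. By tightness, we may assume that $(Z_L,X_L,T_L)$ converges in law to some $(Z,X,T)$. Then $(Z_L,G_L(Z_L))$ converges in law to $(Z,X)$. By Fatou's lemma it suffices to prove $\mathbb ET^p\ge c^p\Lambda_p^p$.

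For Borel sets $\mathcal A,\mathcal B$ we have

$$\mathbb E[\phi_r(T);Z\in\mathcal A,X\in\mathcal B]\le\liminf_L\mathbb E[\phi_r(T_L);Z_L\in\mathcal A,X_L\in\mathcal B]. \tag{6}$$

Indeed, $\phi_r$ is bounded and lower semicontinuous. The laws of $Z_L$ and $X_L$ are fixed, so the indicators can be approximated in $L^1$ by continuous functions, uniformly in $L$.

#### C.1.2. A local estimate

Fix $\eta>0$. Up to null sets, split $\{f>0\}$ and $\{g>0\}$ into countably many Borel sets $\mathcal A_0$ and $\mathcal B_0$ as follows.

- Each $\mathcal A_0$ lies in the image of a $(1+\eta)$-bi-Lipschitz chart $\psi$ defined on a ball. On it, $f_0\le f\le(1+\eta)f_0$ for some constant $f_0>0$.
- On each $\mathcal B_0$, some orthogonal projection $P$ onto an $n$-plane is $(1+\eta)$-bi-Lipschitz, and $g\le g_0\le(1+\eta)g$ for some constant $g_0$.

Take compact sets $\mathcal A\subset\mathcal A_0$ and $\mathcal B\subset\mathcal B_0$. Put $\mathcal A'=\psi^{-1}\mathcal A$, $\lambda=(1+\eta)L/\epsilon$, and

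$$\mathcal S_L=\{\zeta\in\mathcal A':\operatorname{dist}(G_L\psi(\zeta),\mathcal B)\le r\epsilon\}.$$

The map $H=\epsilon^{-1}PG_L\psi$ is $\lambda$-Lipschitz. If $Z_L\in\mathcal A$, $X_L\in\mathcal B$ and $T_L<r$, then $\psi^{-1}Z_L\in\mathcal S_L$, and hence $T_L\ge\operatorname{dist}(PX_L/\epsilon,H\mathcal S_L)$.

The image of $\mathbb P_{\mathcal X}|_{\mathcal B}$ under $P/\epsilon$ has density at most $(1+\eta)^ng_0\epsilon^n$. Apply Lemma 1 to the dilated set $\lambda\mathcal S_L$. Since $\epsilon^n\lambda^d=(1+\eta)^d$, we get

$$\mathbb E[\phi_r(T_L);Z_L\in\mathcal A,X_L\in\mathcal B]\le(1+\eta)^{n+d}g_0I_r\,|\mathcal S_L^{r/\lambda}|. \tag{7}$$

As $\mathcal A'$ is compact, the part of $\mathcal S_L^{r/\lambda}$ outside $\mathcal A'$ has volume $o(1)$. The part inside has volume at most

$$(1+\eta)^df_0^{-1}\,\mathbb P\big(Z_L\in\mathcal A,\ \operatorname{dist}(G_L(Z_L),\mathcal B)\le2r\epsilon\big).$$

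The upper limit of this probability is at most $\mathbb P(Z\in\mathcal A,X\in\mathcal B)$. This follows from the portmanteau theorem applied to the closed sets $\mathcal A\times\mathcal B^\delta$, with $\delta\downarrow0$. Thus

$$\mathbb E[\phi_r(T);Z\in\mathcal A,X\in\mathcal B]\le(1+\eta)^{n+2d}\frac{g_0}{f_0}I_r\,\mathbb P(Z\in\mathcal A,X\in\mathcal B).$$

Inner regularity and the monotone class theorem extend this from compact rectangles to all Borel subsets of $\mathcal A_0\times\mathcal B_0$. Letting $\eta\to0$ gives

$$\mathbb E[\phi_r(T)\mid Z,X]\le\frac{g(X)}{f(Z)}I_r\qquad\text{almost surely.} \tag{8}$$

Using rational $r$ and monotone convergence, (8) holds simultaneously for all $r$ and all admissible $m$.

#### C.1.3. Rearrangement

Set $S=T\,(g(X)/f(Z))^{1/k}$. By (8) and scaling, $\mathbb E[\phi_r(S)\mid Z,X]\le I_r$. Lemma 2 gives $\mathbb E[S^p\mid Z,X]\ge c^p$. Therefore

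$$\mathbb ET^p\ge c^p\,\mathbb E\big[f(Z)^{p/k}g(X)^{-p/k}\big]\ge c^p\Lambda_p^p. \tag{9}$$

The last step is the rearrangement inequality: the expected product of nonnegative variables with given laws is least when they are oppositely ordered. □

### C.2. Proof of Theorem 2

**Theorem 2.** *Under Assumption 2,*

$$\limsup_{L\to\infty}L^{d/k}\mathcal E_p(L)\le q\,\Lambda_p. \tag{10}$$

*Proof.* Fix $\eta\in(0,1)$. We choose maps $\alpha,\beta$ and then numbers $M,\delta,R$, in this order. Finally an integer $b$ tends to infinity, and $o(1)$ refers to that limit.

#### C.2.1. A coarse generator with exact mass balance

Take $\alpha,\beta,\mathcal U_j,w_j$ from Lemma 3 and $\Psi_b$ from Lemma 4. Let $Z\sim\mathbb P_{\mathcal Z}$. Given $Z\in\mathcal U_j$ with $\alpha(Z)=u$, draw $Y$ uniformly from

$$\Big[\sum_{i<j}w_i(u),\ \sum_{i\le j}w_i(u)\Big]\times[0,1]^{k-1}. \tag{11}$$

Then $(\alpha(Z),Y)$ is uniform on $[0,1]^n$. Hence $X=\beta(\Psi_b(\alpha(Z),Y))$ has law exactly $\mathbb P_{\mathcal X}$.

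Put $G_0(z)=\beta(\Psi_b(\alpha(z),0))$ and $\ell=b^{-d}$. By Lemma 4(a), there is $C_0$ independent of $b$ such that

$$\operatorname{Lip}G_0\le C_0b^k,\qquad\|X-G_0(Z)\|\le C_0\ell. \tag{12}$$

By Lemma 4(b), the uniform variables $\alpha_1(Z)$ and $\Psi_b(\alpha(Z),Y)_{d+1}$ differ by $O(1/b)$. Moreover, $f$, $g$ and $1/g$ are bounded, and $g^*$ is continuous almost everywhere. So we can choose the accuracy in Lemma 3(c) such that, for all large $b$,

$$\mathbb E\big(f(Z)/g(X)\big)^{p/k}\le\Lambda_p^p+\eta. \tag{13}$$

#### C.2.2. Linearization on small cubes

Cover almost all of $\mathcal Z$ by countably many disjoint open images of smooth $(1+\eta)$-bi-Lipschitz charts $\psi$, each image lying in one $\mathcal U_j$. In each chart write $a=\alpha\circ\psi$. By the area formula, almost everywhere,

$$(w_j\circ a)\,Ja=(f\circ\psi)\,J\psi,\qquad J\beta=1/(g\circ\beta). \tag{14}$$

In particular, the singular values of $D\beta$ are bounded above and away from zero.

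Let $\delta>0$. By the theorems of Rademacher and Egorov, there is a compact set $\mathcal K$ in finitely many chart domains, carrying latent mass above $1-\delta$, on which $a$ is uniformly differentiable and $(Da)^{-1}$ is bounded. Likewise, $\beta$ is uniformly differentiable on a compact set $\mathcal K'\subset(0,1)^n$ of volume above $1-\delta$. Uniform differentiability means that the first-order remainder is $o(\|h\|)$ for increments $h$, uniformly over base points in the set. We also require (14) on these sets.

Given $R$, tile the chart domains by cubes of side $Rb^{-n}$. For large $b$, every cube meeting $\mathcal K$ lies inside its chart domain. Call such a cube $\mathcal Q$ *good* if:

- $\Psi_b$ has the affine form of Lemma 4(c) on $a(\mathcal Q)\times[0,1]^k$;
- there are $\zeta_{\mathcal Q}\in\mathcal Q\cap\mathcal K$ and $y\in[0,1]^k$ with $\xi_{\mathcal Q}:=\Psi_b(a(\zeta_{\mathcal Q}),y)\in\mathcal K'$.

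Both $\alpha(Z)$ and $\Psi_b(\alpha(Z),Y)$ are uniform. The good cubes therefore carry mass at least $1-2\delta-o(1)$.

Parametrize a good cube as $\zeta_0+b^{-n}t$ with $t\in[0,R]^d$. Since $b^kb^{-n}=\ell$, there is a point $x_{\mathcal Q}$ such that

$$\beta\big(\Psi_b(a(\zeta_0+b^{-n}t),y)\big)=x_{\mathcal Q}+\ell\,(At+B'y+o(1)),$$

uniformly in $\mathcal Q,t,y$. Here

$$At=D\beta(\xi_{\mathcal Q})\big(\Sigma\,Da(\zeta_{\mathcal Q})t,\,0\big),\qquad B'y=D\beta(\xi_{\mathcal Q})(0,y).$$

On $\mathcal Q$, the box (11) is constant up to $o(1)$. Put $B=B'\operatorname{diag}(w_j(a(\zeta_{\mathcal Q})),1,\dots,1)$. Conditionally on $Z\in\psi(\mathcal Q)$, we can then write

$$G_0(Z)=x_{\mathcal Q}+\ell(At+o(1)),\qquad X=x_{\mathcal Q}+\ell(v_0+At+By+o(1)). \tag{15}$$

In (15), $v_0$ is a fixed vector, and $y$ is uniform on $[-\frac12,\frac12]^k$ and independent of $t$. The law of $t$ is uniform up to $o(1)$ in total variation. By (14),

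$$J[A\ B]\le(1+\eta)^d\,\frac{f(\psi(\zeta_{\mathcal Q}))}{g(\beta(\xi_{\mathcal Q}))}. \tag{16}$$

#### C.2.3. Folding and error estimate

The triples $(A,B,v_0)$ satisfy the hypotheses of Lemma 5. The constant $C_1$ there depends only on $\operatorname{Lip}\alpha$, the bounds for the singular values of $D\beta$, and $\min_{j,u}w_j(u)$. Only $\sigma$ depends on $\delta$. We may therefore choose $M\ge\max(M_0,C_0/\eta)$, then $\delta$ with

$$2\delta\,C_0^pM^{pd/k}\le\eta, \tag{17}$$

and then $R$ from Lemma 5.

On each good cube set $G=G_0+\ell\,\varphi_{\mathcal Q}(t)$, with $\varphi_{\mathcal Q}$ from Lemma 5. Elsewhere set $G=G_0$.

In each chart, $G-G_0$ extended by zero is $Mb^k$-Lipschitz on $\mathbb R^d$. For large $b$, its support lies in a fixed compact subset of the chart images. So there is $r_0>0$ such that two points at distance below $r_0$, one of them in the support, lie in the same chart. For more distant pairs we use $\|G-G_0\|_\infty\to0$. Together with (12), this shows that for large $b$,

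$$\operatorname{Lip}G\le L_b:=(1+2\eta)Mb^k.$$

On each good cube, couple the conditional laws of $G(Z)$ and $X$ by Lemma 5. Elsewhere use the coupling in (12). Equations (13) and (15)–(17), with the uniform continuity of $f$ and $g$, give

$$W_p^p(\mathbb P_{G(\mathcal Z)},\mathbb P_{\mathcal X})\le\ell^pM^{-pd/k}\Big[(1+\eta)^{p+pd/k}q^p(\Lambda_p^p+\eta)+\eta+o(1)\Big].$$

Here $\ell M^{-d/k}=(1+2\eta)^{d/k}L_b^{-d/k}$. Since $L_{b+1}/L_b\to1$ and $\mathcal E_p$ is nonincreasing, the estimate extends to all large $L$. Let $\eta\to0$. □

### C.3. Proof of Theorem 3

**Theorem 3.** *Under Assumption 2, all limit points of $L^{d/k}\mathcal E_p(L)/\Lambda_p$ as $L\to\infty$ lie in $[c,q]$. Moreover:*

1. *If $p\in\{1,2\}$, then $q/c<1.2$ for all $d<n$.*
2. *For $k\ge3$, both $c$ and $q$ equal $\sqrt{k/(2\pi e)}\,(1+O(k^{-1}\log k))$, with an absolute implied constant.*
3. *Let $n=d+1$. If $d\le2$, or if $d\le4$ and $p\le2$, then*

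$$\lim_{L\to\infty}L^d\,\mathcal E_p(L)=\frac{1}{2(p+1)^{1/p}}\left(\int_0^1\Big(\frac{f^*(t)}{g^*(t)}\Big)^p\,dt\right)^{1/p}. \tag{18}$$

*In case 3, consider any generators and couplings $(Z_L,X_L)$ that attain this limit. Then $(f(Z_L),g(X_L))$ converges in law to $(f^*(U),g^*(U))$, where $U$ is uniform on $[0,1]$.*

The last assertion says that an optimal generator must match latent points and data points by the rank of their densities.

*Proof.* The first assertion combines Theorems 1 and 2.

For item 1, the lattice $\mathbb Z^k$ gives $q\le\sqrt{k/12}$. When $p=2$ or $k\ge3$, this yields $q/c\le\sqrt{\pi e/6}<1.2$. For $p=1$, the same lattice gives $q\le1/4$ when $k=1$, and $q\le(\sqrt2+\log(1+\sqrt2))/6<0.383$ when $k=2$. Compare these with (3).

For item 2, there are lattices in $\mathbb R^k$ with covering density at most $Ck^2$, where $C$ is absolute (Ordentlich et al., 2022). Thus $\sqrt{k/(2\pi e)}\le c\le q\le(Ck^2/\omega_k)^{1/k}$, and Stirling's formula applies.

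In item 3, both $c$ and $q$ equal $\frac12(p+1)^{-1/p}$. For an optimal sequence, every subsequential limit gives equality throughout (9). For nonnegative $V,V'$ we have

$$\mathbb E[VV']=\int_0^\infty\!\!\int_0^\infty\mathbb P(V>s,\,V'>t)\,ds\,dt,$$

and opposite ordering minimizes the integrand at every point. Equality in (9) therefore determines the joint law of $f(Z)$ and $g(X)$. □

### C.4. Proof of Corollary 1

The same tools give an explicit inequality at every $L$.

**Corollary 1.** *Let $\mathcal Z=[0,1]^d$ carry any distribution, and let $\mathbb P_{\mathcal X}$ have a bounded density $g$ on $\mathbb R^n$. Let $G:\mathcal Z\to\mathbb R^n$ be $L$-Lipschitz, and put $W=W_p(\mathbb P_{G(\mathcal Z)},\mathbb P_{\mathcal X})$. If $p\ge2$ or $k\ge3$, then*

$$W^k\Big(L+\sqrt{2\pi/k}\;W\Big)^d\ge\frac1{\|g\|_\infty}\Big(\frac k{2\pi e}\Big)^{k/2}. \tag{19}$$

*Proof.* We may assume $W<\infty$. Also $W>0$, because $G(\mathcal Z)$ is a null set. Put $s=\sqrt{2\pi/k}\,W$ and take an optimal coupling. Use (21), and then Lemma 1 with the Gaussian written as a mixture of the $\phi_r$, as in C.6. This gives

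$$e^{-k/2}\le\mathbb Ee^{-\pi\|X-G(Z)\|^2/s^2}\le\|g\|_\infty\int_{\mathbb R^n} e^{-\pi\operatorname{dist}(x,[0,L]^d\times\{0\})^2/s^2}dx=\|g\|_\infty s^k(L+s)^d.\qquad\square$$

### C.5. Proof of Lemma 1

**Lemma 1** (Tubes). *Let $m$ be admissible, $\mathcal S\subset\mathbb R^d$ compact, and $H:\mathcal S\to\mathbb R^n$ 1-Lipschitz. Then*

$$\int_{\mathbb R^n}\phi_r(\operatorname{dist}(x,H\mathcal S))\,dx\le\int_{\mathbb R^n}\phi_r(\operatorname{dist}(x,\mathcal S\times\{0\}))\,dx\le|\mathcal S^r|\,I_r. \tag{20}$$

*Proof.* We use the following result.

**Proposition 1** (Bezdek & Connelly, 2002, Theorem 1). *Suppose that one finite configuration in $\mathbb R^N$ moves to another by a piecewise smooth motion in $\mathbb R^{N+2}$ along which no distance increases. Then the union of the balls of radius $r$ in $\mathbb R^N$ about the final configuration has volume at most that of the initial union.*

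Take $N=n+m$, so that $\mathbb R^n\times\mathbb R^d\subset\mathbb R^{N+2}$. Rotate a finite subset of $\mathcal S\times\{0\}$ rigidly into the factor $\mathbb R^d$. Then apply the motion $(\sin t\,H(z),\cos t\,z)$, $0\le t\le\pi/2$, which goes back to Alexander (1985). No distance increases.

Exhausting a countable dense subset of $\mathcal S$, Proposition 1 compares the open $r$-neighborhoods of $H\mathcal S$ and $\mathcal S\times\{0\}$ in $\mathbb R^N$. By Fubini's theorem, their volumes are $\omega_m$ times the two integrals in (20), where $\omega_0=1$.

Finally, at $x=(w,v)\in\mathbb R^d\times\mathbb R^k$ the second integrand is at most $\mathbf 1_{\mathcal S^r}(w)\,\phi_r(\|v\|)$. □

### C.6. Proof of Lemma 2

**Lemma 2** (Moments). *If $S\ge0$ satisfies $\mathbb E\phi_r(S)\le I_r$ for all $r$ and all admissible $m$, then $\mathbb ES^p\ge c^p$.*

*Proof.* The hypothesis passes to positive mixtures of the $\phi_r$.

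Consider the first line of (3). The function $(\rho^p-t^p)_+$ is such a mixture with $m=0$, because it is nonincreasing. For $p\le2$ it is also a mixture with $m=2$, because it is convex in $t^2$. Choosing $\omega_k\rho^k=1$ gives

$$\rho^p-\mathbb ES^p\le\int_{\mathbb R^k}(\rho^p-\|v\|^p)_+\,dv=\frac p{k+p}\rho^p,$$

which is the claim.

For every $m$ and $a>0$, the function $e^{-at^2}$ is a positive multiple of $\int_0^\infty\phi_r(t)e^{-ar^2}r\,dr$. Hence $\mathbb Ee^{-\pi\lambda^2S^2}\le\lambda^{-k}$ for all $\lambda>0$.

Put $t_0=\sqrt{k/2}$. If $p\ge2$ or $k\ge3$, every random variable $V\ge0$ satisfies

$$(\mathbb EV^p)^{1/p}\le t_0\quad\Longrightarrow\quad\mathbb Ee^{-V^2}\ge e^{-k/2}, \tag{21}$$

and strict inequality on the left gives strict inequality on the right. For $p\ge2$ this is Jensen's inequality. For $k\ge3$ it holds because the tangent to $e^{-t^2}$ at $t_0$ lies below the graph on $[0,\infty)$. Indeed, the function is concave up to $1/\sqrt2$ and convex afterwards, and the tangent has value $(1+k)e^{-k/2}\le1$ at zero. Taking $\lambda=\sqrt e$ and $V=\sqrt{\pi e}\,S$ proves the second line of (3).

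Finally, $(1-e^{-t^2})/t$ is maximal at the positive root of $e^{t^2}=1+2t^2$. There $t^2>5/4$, so the maximum is $2t/(1+2t^2)<0.64$. Taking $\lambda=2$ gives $1.28\sqrt\pi\,\mathbb ES\ge1-2^{-k}$, which proves the last two lines. □

### C.7. Proof of Lemma 3

**Lemma 3** (Sorted coordinates). *Under Assumption 2, for every $\eta>0$ there are Lipschitz maps $\alpha:\mathcal Z\to[0,1]^d$ and $\beta:[0,1]^n\to\mathcal X$, and finitely many disjoint open sets $\mathcal U_j\subset\mathcal Z$ of total mass one, with the following properties.*

*(a) The map $\alpha$ is injective on each $\mathcal U_j$ and carries $\mathbb P_{\mathcal Z}|_{\mathcal U_j}$ to $w_j(u)\,du$. The $w_j$ are continuous and positive on $[0,1]^d$, and $\sum_jw_j=1$.*

*(b) The map $\beta$ is injective off a null set and carries Lebesgue measure to $\mathbb P_{\mathcal X}$.*

*(c) $\mathbb E|f(Z)-f^*(\alpha_1(Z))|<\eta$ and $\int|g(\beta(\xi))-g^*(\xi_{d+1})|\,d\xi<\eta$.*

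*Proof.* We need four known facts.

**Proposition 2.**

1. *Two positive Lipschitz densities of equal mass on a closed ball are related by a $C^1$ diffeomorphism fixing the boundary pointwise* (Dacorogna & Moser, 1990).
2. *There is a bi-Lipschitz map with constant Jacobian from a ball onto a cube* (Griepentrog et al., 2008).
3. *Two measures of equal mass on a compact connected PL manifold, each with positive constant density on the simplices of a triangulation, are related by a PL homeomorphism* (Kuperberg, 1996; Henriques & Pak, 2004).
4. *In dimension at least two, every measure-preserving map of the cube is an $L^2$ limit of volume-preserving diffeomorphisms of the cube* (Brenier & Gangbo, 2003).

By facts 2 and 3, fact 1 also holds on cubes and simplices, with a bi-Lipschitz homeomorphism. Take smooth triangulations of the compact manifolds (Munkres, 1966). Applying fact 1 on each top-dimensional simplex, we make the pulled-back density constant there.

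*Construction of $\beta$.* Glue the simplices of $\mathcal X$ only along a spanning tree of their facet adjacency graph. The result is a PL ball that maps onto $\mathcal X$, injectively off a null set. Fact 3 identifies this ball with the uniform cube, which gives (b).

Now cut the cube into small congruent subcubes. Permute them into layers perpendicular to the $\xi_{d+1}$ axis, in increasing order of the value of $g\circ\beta$ at their centers. By uniform continuity, the composition of $\beta$ with this permutation satisfies the second inequality in (c) once the subcubes are small enough. Fact 4 lets us replace the permutation by a diffeomorphism.

*Construction of $\alpha$.* In the compact case, subdivide the triangulation barycentrically until $f$ oscillates by less than $\eta/2$ on every simplex. Label each vertex of the last subdivision by the dimension of the face whose barycenter it is. The labels define a simplicial map onto one $d$-simplex, which we identify with the cube by fact 3. Let $\mathcal U_j$ be the open top-dimensional simplices.

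In the Gaussian case, apply to each coordinate the Gaussian distribution function, followed by a tent map with many equal branches. Let $\mathcal U_j$ be the resulting cells. In the coordinates given by the distribution function, $f$ extends continuously to the closed cube, so its oscillations are again small.

In both cases we obtain a Lipschitz map $\alpha^0$ satisfying (a) with constant weights $\bar w_j$. Order the $\mathcal U_j$ by increasing $\inf_{\mathcal U_j} f$, and split $[0,1]$ into consecutive intervals $\mathcal I_j$ of lengths $\bar w_j$. Then $|f(z)-f^*(t)|\le\eta/2$ for $z\in\mathcal U_j$ and almost every $t\in\mathcal I_j$.

Put $w_j(u)=(\mathbf 1_{\mathcal I_j}*\kappa)(u_1)$, where $\kappa$ is a smooth positive probability kernel on $\mathbb R/\mathbb Z$. On $\mathcal U_j$, follow $\alpha^0$ by a boundary-fixing bi-Lipschitz map that carries $\bar w_j\,du$ to $w_j\,du$. These maps agree on common boundaries, so they define a Lipschitz map $\alpha$ satisfying (a). As $\kappa$ concentrates at zero, $\mathbb P(\alpha_1(Z)\in\mathcal I_j\mid Z\in\mathcal U_j)\to1$. This gives (c). □

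### C.8. Proof of Lemma 4

**Lemma 4** (A measure-preserving snake). *For each integer $b\ge3$ there is a measure-preserving map $\Psi_b:[0,1]^d\times[0,1]^k\to[0,1]^n$ with the following properties, where $C=C(n)$.*

*(a) $\|\Psi_b(u,y)-\Psi_b(u',y')\|\le C(b^k\|u-u'\|+b^{-d}\|y-y'\|)$.*

*(b) $|\Psi_b(u,y)_{d+1}-u_1|\le2/b$.*

*(c) Let $R>0$. For $u_0$ outside a set of measure at most $C(1+R)/b$,*

$$\Psi_b(u,y)=\mathrm{const}+(b^k\Sigma u,\ b^{-d}y)\qquad\text{whenever }\|u-u_0\|\le Rb^{-n}.$$

*The constant and the diagonal sign matrix $\Sigma$ depend on $u_0$.*

*Proof.* Let $\tau(t)=\operatorname{dist}(t,2\mathbb Z)$. Define $\Theta(u,y)=(\tau(bu),h(u,y))$ on $[0,1]^2$ as follows. For $bu=j+s$ with $j\in\{0,\dots,b-1\}$ and $s\in[0,1]$, put

$$b\,h(u,y)=j+y+\big(y-b(1-s)\big)_+-\big(1-y-bs\big)_+. \tag{22}$$

Omit the first correction when $j=b-1$, and the second when $j=0$. At the fold between branches $j$ and $j+1$, both formulas give $j+2y$. So $h$ is continuous, and

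$$|\partial_uh|\le b,\qquad|\partial_yh|\le2/b,\qquad|h-u|\le2/b.$$

To see that $\Theta$ preserves measure, fix the value of $\tau(bu)$. It has one preimage on each branch. A branch with no active correction spreads $bh$ uniformly over $[j,j+1]$.

The other branches form pairs $j,j+1$ meeting at a fold. For some $\sigma\in[0,1]$, their values of $bh-j$ are

$$y+(y-\sigma)_+\qquad\text{and}\qquad1+y-(1-\sigma-y)_+.$$

The first has density $1$ on $[0,\sigma]$, and the second has density $1$ on $[2-\sigma,2]$. Both have density $\frac12$ on $[\sigma,2-\sigma]$. Their densities thus add to one on $[0,2]$, as required.

To define $\Psi_b$, take $i=d,d-1,\dots,1$ in turn. For each $i$, apply $\Theta$ to the current pair $(u_i,y_l)$ for $l=1,\dots,k$. Each $u_i$ is updated $k$ times, independently of $y$, and each $y_l$ is updated $d$ times. This gives (a). The last update of $y_1$ uses the original $u_1$, which gives (b).

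Since $\tau(b\tau(t))=\tau(bt)$, no correction is active when $\operatorname{dist}(b^lu_i,\mathbb Z)>1/b$ for all $i\le d$ and $1\le l\le k$. On each component of this set, $\Psi_b$ has the stated form. The ball in (c) lies in this set when all these distances exceed $(1+R)/b$ at $u_0$. □

### C.9. Proof of Lemma 5

**Lemma 5** (Folding). *Given $C_1\ge1$ and $\eta>0$, there is $M_0$ such that, for all $M\ge M_0$ and $\sigma>0$, some $R$ has the following property. Suppose that linear maps $A:\mathbb R^d\to\mathbb R^D$, $B:\mathbb R^k\to\mathbb R^D$ and a vector $v_0$ satisfy*

$$\|A\|,\|B\|,\|v_0\|\le C_1,\qquad\|At\|\ge\sigma\|t\|,\qquad\operatorname{dist}(By,\operatorname{range}A)\ge\|y\|/C_1$$

*for all $t,y$. Then there is an $M$-Lipschitz map $\varphi:[0,R]^d\to\mathbb R^D$, vanishing on the boundary, such that*

$$W_p\big(\operatorname{law}(At+\varphi(t)),\ \operatorname{law}(v_0+At+By)\big)\le(1+\eta)\,q\,\big(J[A\ B]/M^d\big)^{1/k} \tag{23}$$

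*for $(t,y)$ uniform on $[0,R]^d\times[-\frac12,\frac12]^k$.*

*Proof.* Write $B=AK+B^\perp$, where the range of $B^\perp$ is orthogonal to that of $A$. Put $\Pi=B^\perp[-\frac12,\frac12]^k$.

*Removing the shear.* For $i=1,\dots,d$ in turn, replace $t_i$ by $t_i-(Ky)_i$. If the result leaves $[0,R]$, reflect it in the endpoint crossed and replace $y$ by $-y$. For large $R$, each step is a measure-preserving bijection, as one checks on each pair of fibers $\{y,-y\}$.

Call the result $(t',y')$. Then $X=v_0+At'+By'$ has the second law in (23). For some $C=C(C_1,\sigma,n)$, we have $\|X-At\|\le C$ everywhere, and

$$X=v_0+At+B^\perp y\qquad\text{if }\operatorname{dist}(t,\partial[0,R]^d)\ge C. \tag{24}$$

*Choosing the sheets.* Let $\sigma_i$ be the singular values of $A$. Let $N_i$ be the largest odd integer with $N_i\sigma_i\le M-C_1-2$, and put $N=\prod_iN_i$. Then

$$N_i\sigma_i\ge M-3C_1-2,\qquad\frac{|\Pi|}{N}=\frac{J[A\ B]}{\prod_iN_i\sigma_i}.$$

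In particular, $N\to\infty$ as $M\to\infty$, uniformly in $\sigma$. Lemma 6 gives sets $\Pi_1,\dots,\Pi_N$ of equal volume and points $v_1,\dots,v_N\in\Pi$. For $M\ge M_0(C_1,\eta)$, their $L^p$ error is at most the right side of (23) with $\eta/2$ in place of $\eta$.

*Defining $\varphi$.* Tile $\mathbb R^d$ by cubes of side $P$ whose edges follow the right singular vectors of $A$. In coordinate $i$, let $F$ traverse each grid interval $N_i$ times, back and forth at speed $N_i$. Since $N_i$ is odd, the endpoints are fixed and $F$ is continuous. Each grid cube splits into $N$ equal boxes, numbered $s=1,\dots,N$, and $F$ maps each box affinely onto the cube.

Put $C_2=C_1(1+\sqrt k)$. On box $s$, define

$$\varphi_0(t)=A(F(t)-t)+\chi(t)(v_0+v_s),\qquad\chi(t)=\min\{1,\operatorname{dist}(t,\partial\,\mathrm{box})/C_2\}.$$

This map is continuous, with Lipschitz constant at most $(M-C_1-2)+C_1+1=M-1$. It is bounded by $H=C_1\sqrt d\,P+C_2$. Hence

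$$\varphi(t)=\varphi_0(t)\min\{1,\operatorname{dist}(t,\partial[0,R]^d)/H\}$$

is $M$-Lipschitz and vanishes on the boundary.

*The coupling.* Consider a grid cube inside $[0,R]^d$ at distance at least $\max(C,H)$ from the boundary. For $t$ in its box $s$, pair $At+\varphi(t)$ with $v_0+AF(t)+v$, where $v$ is uniform on $\Pi_s$. By (24), the second point has the conditional law of $X$ on this cube.

Where $\chi=1$, the distance between the paired points is $\|v-v_s\|$. Elsewhere in the cube it is at most $2C_2$, and this happens on a fraction $O(C_2M/(\sigma P))$ of the cube.

For the remaining $t$, pair $At+\varphi(t)$ with $X$. The distance is at most $C+H$, and these $t$ have probability $O((C+H+P)/R)$.

Choose $P$ large and then $R$ large. Since $J[A\ B]\ge\sigma^dC_1^{-k}$, both extra errors are absorbed in (23), uniformly in $A,B,v_0$. □

### C.10. Proof of Lemma 6

**Lemma 6** (Cells of equal volume). *Let $\Pi\subset\mathbb R^k$ be the image of a cube under a linear map with condition number at most $C$. For $N\ge N_0(C,\eta,k,p)$, there are a partition of $\Pi$ into sets $\Pi_1,\dots,\Pi_N$ of equal volume and points $v_s\in\Pi$ such that*

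$$\Big(\frac1{|\Pi|}\sum_s\int_{\Pi_s}\|v-v_s\|^p\,dv\Big)^{1/p}\le(1+\eta)\,q\,(|\Pi|/N)^{1/k}.$$

*Proof.* For $k=1$, use equal intervals and their midpoints. Let $k\ge2$, and rescale so that $|\Pi|=N$. Fix a lattice that attains $q$ within a factor $1+\eta/2$. Let $\Delta\ge1$ be the diameter of its Voronoi cell.

Cut $\Pi$ into congruent parallelepipeds, called blocks, with all widths above $2\Delta$ and with diameters bounded independently of $N$. A block is *outer* if it touches $\partial\Pi$. Keep every Voronoi cell that meets a non-outer block, together with its center. These cells lie in $\Pi$.

The remainder of $\Pi$ lies in the outer blocks, and its volume is an integer of size $o(N)$. It contains half of each outer block, and each such half has volume at least one.

We finish by a standard rounding argument along a tree (compare Gigante & Leopardi, 2017). Since $k\ge2$, the adjacency graph of the outer blocks is connected. Process a rooted spanning tree from its leaves. Each block holds its own part of the remainder and the sets received from its children. It passes to its parent a subset of its own part, of volume below one, chosen so that it retains an integer volume. The root then also retains an integer volume.

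Cut each retained set into sets of unit volume, and choose a point in each. Their diameters are bounded, so they contribute $o(N)$ to the sum. □

## References

Alexander, R. Lipschitzian mappings and total mean curvature of polyhedral surfaces. I. *Transactions of the AMS*, 288:661–678, 1985.

Arman, A., Bondarenko, A., Prymak, A., and Radchenko, D. The Kneser–Poulsen conjecture for $d+5$ balls and uniform contractions. *arXiv:2611.41086*, 2026.

Arora, R., Basu, A., Mianjy, P., and Mukherjee, A. Understanding deep neural networks with rectified linear units. In *ICLR*, 2018.

Bailey, B. and Telgarsky, M. Size-noise tradeoffs in generative networks. In *NeurIPS*, 2018.

Bezdek, K. and Connelly, R. Pushing disks apart: the Kneser–Poulsen conjecture in the plane. *Journal für die reine und angewandte Mathematik*, 553:221–236, 2002.

Brenier, Y. and Gangbo, W. $L^p$ approximation of maps by diffeomorphisms. *Calculus of Variations and PDE*, 16:147–164, 2003.

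Dacorogna, B. and Moser, J. On a partial differential equation involving the Jacobian determinant. *Annales de l'IHP, Analyse non linéaire*, 7:1–26, 1990.

Ehler, M., Gräf, M., Neumayer, S., and Steidl, G. Curve based approximation of measures on manifolds by discrepancy minimization. *Foundations of Computational Mathematics*, 21, 2021.

Feng, R., Lin, Z., Zhu, J., Zhao, D., Zhou, J., and Zha, Z.-J. Uncertainty principles of encoding GANs. In *ICML*, PMLR 139, 2021.

Gigante, G. and Leopardi, P. Diameter bounded equal measure partitions of Ahlfors regular metric measure spaces. *Discrete & Computational Geometry*, 57, 2017.

Griepentrog, J. A., Höppner, W., Kaiser, H.-C., and Rehberg, J. A bi-Lipschitz continuous, volume preserving map from the unit ball onto a cube. *Note di Matematica*, 28, 2008.

Henriques, A. and Pak, I. Volume-preserving PL-maps between polyhedra. Preprint, 2004.

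Kobayashi, F., Hayase, J., and Kim, Y.-H. Monge–Kantorovich fitting with Sobolev budgets. *arXiv:2409.16541*, 2024.

Kuperberg, G. A volume-preserving counterexample to the Seifert conjecture. *Commentarii Mathematici Helvetici*, 71:70–97, 1996.

Mosconi, S. J. N. and Tilli, P. Γ-convergence for the irrigation problem. *Journal of Convex Analysis*, 12:145–158, 2005.

Mourtada, J. Universal coding, intrinsic volumes, and metric complexity. *arXiv:2303.07279*, 2023.

Munkres, J. R. *Elementary Differential Topology*. Princeton University Press, 1966.

Ordentlich, O., Regev, O., and Weiss, B. New bounds on the density of lattice coverings. *Journal of the AMS*, 35:295–308, 2022.

Wang, K., Niu, H., Wang, Y., and Li, D. Deep generative models: complexity, dimensionality, and approximation. *arXiv:2504.00820*, 2025.

Yang, Y., Li, Z., and Wang, Y. On the capacity of deep generative networks for approximating distributions. *Neural Networks*, 145:144–154, 2022.

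Zador, P. L. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory*, 28:139–149, 1982.
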